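# Market Research or Price Experiments? Minimax Rates for Nonlinear Pricing without Single Crossing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm can learn how to price by interviewing consumers or by watching what they buy. We compare the two for a seller of one good, produced at zero cost and sold through deterministic menus. Valuations are increasing with bounded, Lipschitz marginal utility, and need not satisfy single crossing. From $n$ purchase decisions at menus chosen in advance, the minimax rate is $(\log n)^{-4}$, up to a power of $\log\log n$, both for regret and for estimating optimal profit. This rate extends to smooth costs whose derivative bounds are half those on valuations. With surveys designed in advance that collect $b$ bits per respondent, the logarithm of the sample size needed for accuracy $\varepsilon$ is $1+\min\{\varepsilon^{-1/4},\varepsilon^{-1/2}/b\}$, up to powers of $\log(1/\varepsilon)$. No adaptive price experiment attains a polynomial rate, although we do not determine the exact adaptive rate. With or without adaptivity, the interview length at which polynomial sample sizes become possible is $\varepsilon^{-1/2+o(1)}$ bits.

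**Keywords:** Nonlinear pricing; Experimentation; Survey design; Minimax regret.
**JEL Classifications:** D42; D82; D83; C14.

## 1. Introduction

A firm that does not know its demand has two sources of information. It can pay for market research, in which respondents report their willingness to pay for different quantities. Or it can vary its tariff and record what customers buy. How much does it lose by relying on the second source alone?

Gonçalves and Furtado (2024) study the first source in the model of Maskin and Riley (1984). From a sample of $n$ consumer types, their firm obtains regret of order $n^{-1/2}$ and estimates its optimal profit at the same rate. They close by asking how market research should be weighed against learning-by-doing. When a type is a single number, the two need not differ in what they reveal. For instance, a consumer with valuation $\theta x$ who faces the tariff $x^2/2$ buys $x=\theta$.

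This paper shows that the comparison changes completely once demand curves may cross. We allow any distribution over increasing valuations with bounded, Lipschitz marginal utility, and begin with zero production cost. Purchase data still identify this distribution. The question is how many observations are needed.

Our contribution has three parts. First, we determine the minimax rate of price experiments designed in advance, such as randomized trials with any number of arms and arbitrarily long menus. It is $(\log n)^{-4}$, up to a power of $\log\log n$, for pricing and for estimating optimal profit.

Second, we determine how the length of an interview trades off against the number of respondents, over all surveys designed in advance. For accuracy $\varepsilon$ and $b$ bits per respondent, the required sample size satisfies
$$\log n\;\approx\;1+\min\{\varepsilon^{-1/4},\ \varepsilon^{-1/2}/b\},$$
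up to powers of $\log(1/\varepsilon)$. At one end, a price experiment has the same exponent as a single yes-or-no question. At the other, $O(\varepsilon^{-1/2})$ questions about willingness to pay bring the sample size down to a polynomial.

Third, we show that adaptivity does not close the gap. Every policy that learns from its own sales has worst-case cumulative regret $T^{1-o(1)}$ over $T$ customers. Every adaptive survey with a polynomial number of respondents needs $\varepsilon^{-1/2+o(1)}$ bits from each.

The lower bounds use only infinitely differentiable, strictly increasing and strictly concave valuations, lying in a vanishing neighbourhood of a single-crossing family.

### 1.1. Related Literature

The closest economic work compares samples with purchase data for scalar values. Kleinberg and Leighton (2003) obtain cumulative regret of order $T^{2/3}$ from posted prices, up to logarithms. Paes Leme, Sivan, Teng and Worah (2023) show that about $\varepsilon^{-3}$ purchase decisions replace $\varepsilon^{-2}$ samples, and Jin, Tang, Wang and Zhang (2026) study combinations of the two. Dai, Lin and Slivkins (2026) show that two-option menus are essentially as good as observing values. Teng and Wang (2025) treat several goods with independent values. In these results, sample sizes are polynomial under either kind of data.

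A second strand drops single crossing but retains an order on products. Chawla, Rezvan, Teng and Tzamos (2022) approximate optimal prices for a known distribution. Chen, Huh and Kandasamy (2024) learn prices when there are finitely many known valuation curves and buyers reveal theirs upon purchase. That polynomially many *complete* valuations suffice follows from standard discretization, and we claim no novelty for it. We use the discounting argument of Balcan, Blum, Hartline and Mansour (2008), who credit Nisan; see also Madarász and Prat (2017) and Hart and Nisan (2025). We also use Wilson's (1993) demand profile and integration along rays as in Armstrong (1996).

The square root behind our exponent comes from polynomial approximation of conjunctions (Linial and Nisan 1990; Nisan and Szegedy 1994). Chierichetti, Giacchini, Kumar, Panconesi and Tomkins (2024) use it to show that choices from sets of size about $\sqrt m$ are necessary and sufficient to approximate a random utility model on $m$ alternatives. Bogdanov and Williamson (2017) obtain a related trade-off for tests that read few coordinates. Our lower bounds allow menus of any size and questions of any form.

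For short answers, our information bound is akin to the disjointness bounds of Razborov (2003) and Sherstov (2011). To cover every answer length, we combine moment matching (as in Wu and Yang 2019) with a complex two-point inequality in the tradition of Beckner (1975). The adaptive bound uses hidden parities, following Feldman (2012), and hypercontractivity, following Gavinsky, Kempe, Kerenidis, Raz and de Wolf (2008).

Section 2 presents the model. Section 3 treats designs fixed in advance and Section 4 adaptive ones. Section 5 adds production costs, and Section 6 concludes. Longer proofs are in the Appendix.

## 2. Setup

Quantities lie in $X=[0,1]$. A consumer is a valuation in
$$\mathcal V:=\{v:X\to\mathbb R\ :\ v(0)=0,\ 0\le v'\le 1,\ v'\text{ is 1-Lipschitz}\},$$
and obtains utility $v(x)-p$ from quantity $x$ at price $p$. Consumers are drawn independently from an unknown Borel distribution $F$ on $\mathcal V$.

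A menu is a compact set $M\subset X\times\mathbb R_+$ containing $(0,0)$. The consumer maximizes utility, breaking ties first in favour of the firm and then toward the larger quantity. Production is costless until Section 5. Write $\pi(M,F)$ for expected profit and $\Pi(F):=\sup_M\pi(M,F)$.

The firm meets $n$ consumers, who respond myopically and truthfully.

- In a **price experiment**, it offers consumer $i$ a menu $M_i$ and observes the option chosen.
- In a **$b$-bit survey**, it chooses a measurable map $A_i:\mathcal V\to\{0,1\}^b$ and observes $A_i(v_i)$.

Since $A_i$ is arbitrary, later questions in an interview may depend on that respondent's earlier answers. Our own surveys ask only for rounded values $v(x)$, which can be elicited by applying the Becker–DeGroot–Marschak (1964) mechanism to a randomly selected question.

A design is **fixed** if all menus or maps are chosen, possibly at random, before any data arrive. It is **adaptive** if they may depend on the responses of earlier consumers.

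From the data the firm produces a menu $\hat M$ or an estimate $\hat\Pi$. The **risk** of its procedure is, respectively,
$$\sup_F\ \mathbb E\big[\Pi(F)-\pi(\hat M,F)\big]\qquad\text{or}\qquad\sup_F\ \mathbb E\big|\hat\Pi-\Pi(F)\big|.$$
Every statement about risk holds for each of these two problems separately. Throughout, $L:=\log(1/\varepsilon)$, and $C$ denotes a positive absolute constant that may change between occurrences.

## 3. Fixed Designs

### 3.1. Minimax Rates

Let $\mathcal R_n$ be the infimum of the risk over procedures based on a fixed price experiment with $n$ consumers.

**Theorem 1.** *For all $n\ge16$,*
$$\frac{1}{C(\log n)^4}\ \le\ \mathcal R_n\ \le\ \frac{C(\log\log n)^8}{(\log n)^4}.$$
*The upper bound requires observing only whether each consumer buys.*

Let $n^*(\varepsilon,b)$ be the smallest $n\geq 1$ for which some fixed $b$-bit survey attains risk at most $\varepsilon$.

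**Theorem 2.** *Let $0<\varepsilon\le1/4$, $b\ge1$ and $\kappa:=\min\{\varepsilon^{-1/4},\varepsilon^{-1/2}/b\}$. Then*
$$\kappa/C-C\ \le\ \log n^*(\varepsilon,b)\ \le\ C(\kappa L^4+L).$$
*Moreover, $n^*(\varepsilon,b)\le C\varepsilon^{-6}$ whenever $b\ge C\varepsilon^{-1/2}L$.*

The rest of this section proves both theorems, starting with the lower bounds.

### 3.2. A Family of Markets

Let $u_0(x):=3x/4-x^2/4$. Divide $[1/4,1/2)$ into $m$ equal half-open intervals $I_j$ with midpoints $x_j$. Rescaling a smooth bump gives functions $\varphi_j$, supported in the interior of $I_j$, with
$$0\le\varphi_j\le\varphi_j(x_j)=\delta,\qquad|\varphi_j'|\le\tfrac18,\qquad|\varphi_j''|\le\tfrac14,\qquad\delta:=a_0/m^2,$$
where $a_0\in(0,1/20]$ is an absolute constant. For $z\in\{0,1\}^m$ and $s\in[1,2]$, set
$$u_z:=u_0+\sum_jz_j\varphi_j,\qquad v_{z,s}:=u_z/s.$$
Each $v_{z,s}$ belongs to $\mathcal V$ and is strictly increasing and strictly concave. The number $s$ measures price sensitivity, while $z$ lists the quantities that the consumer slightly favours.

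Given distributions $D^H,D^L$ on $\{0,1\}^m$, define the market $F[D^H,D^L]$ as follows. With probability $1/2$ we have $s=1$, and otherwise $s$ is uniform on $[1,2]$. Then $z\sim D^H$ if $s<3/2$, and $z\sim D^L$ otherwise.

**Lemma 1.** *For every menu $M$ there is a function $G_M:\{0,1\}^m\to[0,1]$ such that, for all $D^H,D^L$,*
$$\pi\big(M,F[D^H,D^L]\big)\le\frac14+\frac\delta2\big(\mathbb E_{D^L}G_M-\mathbb E_{D^H}G_M\big).\tag{1}$$
*For every $S\subseteq\{1,\dots,m\}$ there is a menu $M_S$ for which equality holds and $G_{M_S}(z)=\mathbf 1\{z_j=1\text{ for some }j\in S\}$.*

*Proof.* Let $U(z,s):=\max_{(x,p)\in M}\{u_z(x)-sp\}$, and let $(x(z,s),p(z,s))$ be the choice of $v_{z,s}$. The function $U(z,\cdot)$ is convex and Lipschitz, with derivative $-p(z,\cdot)$ almost everywhere. Integrating over $s$ and using $p(z,1)+U(z,1)=u_z(x(z,1))$ gives
$$\pi=\tfrac12\mathbb E_{D^H}u_z(x(z,1))-\tfrac12\mathbb E_{D^L}U(z,2)+\tfrac12(\mathbb E_{D^L}-\mathbb E_{D^H})U(z,\tfrac32).$$
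Since $u_z\le1/2$ and $U\ge0$, inequality (1) follows with $G_M(z):=[U(z,\frac32)-U(0,\frac32)]/\delta$. This lies in $[0,1]$ because $0\le u_z-u_0\le\delta$.

Let $M_S$ offer each $x\in\{0,1\}\cup\{x_j:j\in S\}$ at price $\frac23u_0(x)$. Then $G_{M_S}$ is as stated. As $\delta<u_0(\frac14)/3$, we have $U(z,2)=0$. As $\delta<[u_0(1)-u_0(\frac12)]/3$, we have $x(z,1)=1$. Hence equality holds. ∎

In particular, $\Pi\ge1/4$ in all these markets, with equality if $D^H=D^L$. The firm earns more if it finds intermediate quantities that appeal to price-sensitive consumers more often than to the others.

Say that an observation has **depth $b$** if, for each fixed $s$, it takes at most $2^b$ values as $z$ varies. A $b$-bit interview has depth $b$. Purchases have small depth, however long the menu.

**Lemma 2.** *A consumer's choices from $q$ successive menus, each possibly depending on her earlier choices, have depth $\lceil q\log_2(2m+1)\rceil$.*

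*Proof.* Fix $s$ and a menu. If $z$ and $z'$ both choose a quantity in $I_j$ and $z_j=z_j'$, they rank the two chosen options identically, so they choose the same one. The same holds if both choose outside $\bigcup_jI_j$. Each menu thus produces at most $2m+1$ distinct choices. ∎

### 3.3. What Short Answers Reveal

For $S\subseteq\{1,\dots,m\}$ and $\rho\in[0,1/2]$, let $D_{S,\rho}$ have independent coordinates, with $\mathbb P(z_j=1)=\rho$ for $j\in S$ and $\mathbb P(z_j=1)=1/2-\rho$ for $j\notin S$. For $f:\{0,1\}^m\to\mathbb C$, put
$$T_\rho f(S):=\mathbb E_{D_{S,\rho}}f.$$
This is a polynomial in $\rho$, so it is also defined for complex $\rho$.

**Lemma 3.** *Let $(f_a)$ be the indicators of a partition of $\{0,1\}^m$ into at most $2^b$ sets, and let $S$ be a uniformly random subset. For every complex $\rho$ with $|\rho|\le1/288$,*
$$\mathbb E_S\sum_a|T_\rho f_a(S)|\le2^{288\,b|\rho|}.$$

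The proof is in Appendix A. The bound does not involve $m$. It says that, on average over $S$, the distribution of an answer varies with $\rho$ only on the scale $1/b$. The profit of $M_S$, by contrast, depends on $(1-\rho)^{|S|}$, which varies on the scale $1/m$. In Appendix B we exploit this difference, using two mixtures over $\rho$ that have the same first $r$ moments but different profits.

**Proposition 1.** *Let $m,b,r$ be positive integers with $r\le10^{-4}\min\{\sqrt m,m/b\}$, and let $n\le2^r/16$. Every procedure based on a fixed design with $n$ observations of depth $b$ has risk at least $a_0/(32m^2)$.*

For the lower bound in Theorem 1, take $r=\lceil\log_2(16n)\rceil$ and $m=10^8r^2$. By Lemma 2, a purchase has depth at most $\sqrt m$, so Proposition 1 applies.

For the lower bound in Theorem 2, take $m=\lfloor(a_0/(64\varepsilon))^{1/2}\rfloor$ and the largest admissible $r$. Then $n^*(\varepsilon,b)>2^r/16$. If no positive $r$ is admissible, $\kappa$ is bounded and the claim is trivial.

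### 3.4. Attaining the Bounds

The usual discounting argument requires knowing valuations to within $\varepsilon^2$, which calls for order $1/\varepsilon$ questions. We need fewer because each respondent is used only to learn whether she would buy more than some quantity $y$. Her valuation must then be known precisely near $y$, but only roughly far from it.

Let $\varepsilon\le 1/4$ be a power of $1/4$, and set $N:=\varepsilon^{-2}$ and $X_N:=\{0,1/N,\dots,1\}$. A *grid tariff* is a nondecreasing map $P:X_N\to X_N$ with $P(0)=0$. There are at most $4^N$ of them. A *threshold* $y$ is a midpoint between consecutive grid points, and $\Delta P(y)$ is the increment of $P$ across it.

The *knots* for $y$ are $0$, $1$ and the points
$$y\pm\varepsilon i^2\in[0,1],\qquad i=0,1,2,\dots$$
They divide $X$ into at most $2\varepsilon^{-1/2}$ *cells*. Let $v^y$ interpolate linearly between the values of $v$ at the knots, after these are rounded down to multiples of $\gamma:=\varepsilon^3/4$. The *score* of $x\in X_N$ is $v^y(x)+2\varepsilon(x-y)-P(x)$.

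Let $E_{P,y}$ be the set of valuations whose highest score is attained at some $x>y$, and define
$$W(P,F):=\sum_y\Delta P(y)\,F(E_{P,y}).$$
Finally, let $P^-$ be the menu with prices $P(x)-5\varepsilon x$, after deleting options with negative prices.

**Lemma 4.** *For every $F$, $\max_P\pi(P,F)\ge\Pi(F)-4\varepsilon$. For every $F$ and every grid tariff $P$,*
$$\pi(P,F)\le W(P,F)\le\pi(P^-,F)+5\varepsilon.$$

The proof is in Appendix C. Suppose the firm has estimates $\hat W(P)$ with maximal error $\eta:=\max_P|\hat W(P)-W(P,F)|$. It chooses a maximizer $\hat P$ of $\hat W$, offers $\hat M:=\hat P^-$, and reports $\hat\Pi:=\hat W(\hat P)$. Lemma 4 gives
$$\Pi(F)-\pi(\hat M,F)\le9\varepsilon+2\eta,\qquad|\hat\Pi-\Pi(F)|\le5\varepsilon+\eta.\tag{2}$$

A long interview estimates $W$ by asking about every knot of one threshold. A short interview asks about a random subset of the cells, and the firm extrapolates with a Chebyshev polynomial. A price experiment recovers the distribution of the answers to short interviews from purchase frequencies.

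**Proposition 2.** *Let $\varepsilon\le1/4$ be a power of $1/4$, $m:=2\varepsilon^{-1/2}$ and $r^*:=\lceil L\sqrt m\rceil$. Risk $O(\varepsilon)$ is attained by a fixed design of each of the following kinds:*

1. *a survey with $O(mL)$ bits and $O(\varepsilon^{-6})$ respondents;*
2. *for each integer $1\le r\le r^*$, a survey with $O(mL^3/r)$ bits and $\exp(O(r+L))$ respondents;*
3. *a price experiment with $\exp(O(L^2\sqrt m))$ consumers that records only whether each one buys.*

The proof is in Appendix D. Part 3 gives the upper bound in Theorem 1, and part 1 gives the last claim of Theorem 2.

For the remaining claim, take $r=\lceil CmL^3/b\rceil$. If $r\le r^*$, use part 2. Otherwise $L^2\sqrt m=O(L^4m/b)$, and we use part 3, which is a one-bit survey. In both cases $\log n=O(L+L^4\min\{\sqrt m,m/b\})$. Rescaling $\varepsilon$ by a constant factor completes the proofs of Theorems 1 and 2.

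## 4. Adaptive Designs

The argument behind Proposition 1 needs the questions to be chosen without knowledge of $S$. A firm that revises its design could try to learn $S$ first and then test $M_S$. We now show that there are markets in which even this search is slow.

**Theorem 3.** *Let $n\ge2$.*

1. *Every procedure based on an adaptive $b$-bit survey of $n$ consumers has risk at least $b^{-2}e^{-C\sqrt{\log n}}$.*
2. *Every procedure based on an adaptive price experiment with $n$ consumers, each making $q\ge1$ successive choices, has risk at least $(q\log(2q))^{-2}e^{-C\sqrt{\log n}}$.*

The proof is in Appendix E. It uses Lemma 1 with two groups that differ only in the parity of their tastes for $k$ hidden quantities. Any $k-1$ tastes have the same distribution in both groups. The profit at stake is of order $\delta2^{-k}$, while a single observation typically shifts the distribution of the data by at most $(bk/m)^{k/2}$.

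**Corollary 1.**

1. *Fix $\beta<1/2$. Adaptive surveys with $b\le\varepsilon^{-\beta}$ bits need $\exp(\Omega(L^2))$ respondents to attain risk $\varepsilon$, as $\varepsilon\to0$. With $O(\varepsilon^{-1/2}L)$ bits, a fixed survey of $O(\varepsilon^{-6})$ respondents suffices.*
2. *Every policy that offers menus to $T\ge2$ successive consumers and observes only their choices has expected cumulative regret at least $Te^{-C\sqrt{\log T}}$ for some $F$. A firm that can first interview consumers, at a bounded cost per interview, can keep the sum of research costs and expected cumulative regret at $O(T^{6/7})$ for every $F$.*

*Proof.* In part 1, Theorem 3 requires $C\sqrt{\log n}\ge(1-2\beta)L$, and sufficiency is in Theorem 2. For the lower bound in part 2, apply Theorem 3 with $q=1$ to the procedure that outputs one of the $T$ posted menus uniformly at random. For the upper bound, use the long survey with $\varepsilon$ of order $T^{-1/7}$. ∎

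We have not optimized the exponents $6$ and $6/7$. What matters is that market research achieves a regret exponent below one, and learning from sales alone does not.

## 5. Extension to Production Costs

Suppose now that quantity $x$ costs a known amount $c(x)$, so that profit is the expected margin $p-c(x)$. We assume $2c\in\mathcal V$. The factor two leaves room within $\mathcal V$ for gains from trade.

**Proposition 3.** *For every such cost and all $n\ge16$,*
$$\frac1{C(\log n)^4}\le\mathcal R_n\le\frac{C(\log\log n)^{10}}{(\log n)^4}.$$
*The lower bounds in Theorems 2 and 3 also continue to hold.*

The new difficulty is that margins need not increase with quantity, so a quantity discount may steer consumers toward less profitable options. In Appendix F we show that, up to an error $O(\varepsilon)$, margins have only $O(\varepsilon^{-1/2})$ monotone pieces. We then build a discount suited to those pieces. The resulting cells depend on the menu. This is harmless for price experiments, but we do not claim the upper bounds of Theorem 2 with costs.

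## 6. Concluding Remarks

With a scalar type, a well-designed menu can do the work of an interview. With general smooth preferences, profit depends on how tastes for many quantities covary within a consumer, and a purchase reveals too little of this. In the worst case, replacing long interviews by more customers requires superpolynomially many of them.

Additional smoothness does not restore a polynomial rate. If the first $k\ge2$ derivatives of valuations are bounded by one, the construction of Section 3.2 works with $\delta$ of order $m^{-k}$. The lower bound in Theorem 1 becomes of order $(\log n)^{-2k}$, and the bound for adaptive experiments with $q=1$ keeps its form, with constants depending on $k$. All these results concern worst-case rates, and the constants in our lower bounds are small.

The main question left open is the exact rate of adaptive price experiments, which lies between $e^{-C\sqrt{\log n}}$ and $(\log n)^{-4+o(1)}$. By Lemma 1, the problem contains that of finding a disjunction that best separates two distributions. As far as we know, the statistical query complexity of that task is also unresolved, between a quasi-polynomial lower bound (Feldman 2012) and an upper bound of $\exp(\tilde O(m^{1/3}))$ (Diakonikolas, Kane and Ren 2025).

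## 7. References

- Armstrong, M. 1996. "Multiproduct Nonlinear Pricing." *Econometrica* 64.
- Balcan, M.-F., A. Blum, J. Hartline and Y. Mansour. 2008. "Reducing Mechanism Design to Algorithm Design via Machine Learning." *Journal of Computer and System Sciences* 74.
- Becker, G., M. DeGroot and J. Marschak. 1964. "Measuring Utility by a Single-Response Sequential Method." *Behavioral Science* 9.
- Beckner, W. 1975. "Inequalities in Fourier Analysis." *Annals of Mathematics* 102.
- Bogdanov, A. and C. Williamson. 2017. "Approximate Bounded Indistinguishability." *ICALP*.
- Chawla, S., R. Rezvan, Y. Teng and C. Tzamos. 2022. "Pricing Ordered Items." *STOC*.
- Chen, K., J. S. Huh and K. Kandasamy. 2024. "Learning to Price Homogeneous Data." *NeurIPS*.
- Chierichetti, F., M. Giacchini, R. Kumar, A. Panconesi and A. Tomkins. 2024. "Tight Bounds for Learning RUMs from Small Slates." *NeurIPS*.
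- Dai, Y., T. Lin and A. Slivkins. 2026. "The Power of Two Choices in Dynamic Pricing: As Good As Full Feedback, Instance-Wise." arXiv:2611.10345.
- Diakonikolas, I., D. Kane and L. Ren. 2025. "Faster Algorithms for Agnostically Learning Disjunctions and Their Implications." *COLT*.
- Feldman, V. 2012. "A Complete Characterization of Statistical Query Learning with Applications to Evolvability." *Journal of Computer and System Sciences* 78.
- Gavinsky, D., J. Kempe, I. Kerenidis, R. Raz and R. de Wolf. 2008. "Exponential Separation for One-Way Quantum Communication Complexity, with Applications to Cryptography." *SIAM Journal on Computing* 38.
- Gonçalves, D. and B. A. Furtado. 2024. "Statistical Mechanism Design: Robust Pricing, Estimation and Inference." arXiv:2405.17178.
- Hart, S. and N. Nisan. 2025. "The Root of Revenue Continuity." arXiv:2507.15735.
- Jin, Y., W. Tang, Y. Wang and M. Zhang. 2026. "Query-Sample Tradeoffs for Revenue Maximization." arXiv:2611.31982.
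- Kleinberg, R. and T. Leighton. 2003. "The Value of Knowing a Demand Curve." *FOCS*.
- Linial, N. and N. Nisan. 1990. "Approximate Inclusion-Exclusion." *Combinatorica* 10.
- Madarász, K. and A. Prat. 2017. "Sellers with Misspecified Models." *Review of Economic Studies* 84.
- Maskin, E. and J. Riley. 1984. "Monopoly with Incomplete Information." *RAND Journal of Economics* 15.
- Nisan, N. and M. Szegedy. 1994. "On the Degree of Boolean Functions as Real Polynomials." *Computational Complexity* 4.
- O'Donnell, R. 2014. *Analysis of Boolean Functions.* Cambridge University Press.
- Paes Leme, R., B. Sivan, Y. Teng and P. Worah. 2023. "Pricing Query Complexity of Revenue Maximization." *SODA*.
- Razborov, A. 2003. "Quantum Communication Complexity of Symmetric Predicates." *Izvestiya: Mathematics* 67.
- Sherstov, A. 2011. "The Pattern Matrix Method." *SIAM Journal on Computing* 40.
- Teng, Y. and Y. Wang. 2025. "Learning Optimal Posted Prices for a Unit-Demand Buyer." arXiv:2506.02284.
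- Wilson, R. 1993. *Nonlinear Pricing.* Oxford University Press.
- Wu, Y. and P. Yang. 2019. "Chebyshev Polynomials, Moment Matching, and Optimal Estimation of the Unseen." *Annals of Statistics* 47.

## Appendix

### Appendix A. Proof of Lemma 3

We first show that, for $1<p\le2$ and complex $\mu,u,\lambda$ with $|\lambda-1|\le(p-1)/72$,
$$\tfrac12|\mu+\lambda u|^p+\tfrac12|\mu-\lambda u|^p\le\tfrac34|\mu-u|^p+\tfrac14|\mu+3u|^p.\tag{3}$$
By homogeneity, assume $|\mu|+|u|=1$. View $\Phi(w):=|w|^p$ as a $C^1$ function on $\mathbb R^2$. Away from zero, its Hessian has eigenvalues $p|w|^{p-2}$ and $p(p-1)|w|^{p-2}$. Hence $\Phi$ is strongly convex with modulus $(p-1)/3$ on $\{|w|\le3\}$. At $\lambda=1$, the right side of (3) therefore exceeds the left by
$$\tfrac14\big[\Phi(\mu-u)+\Phi(\mu+3u)-2\Phi(\mu+u)\big]\ge\tfrac13(p-1)|u|^2.$$

For $|\lambda|\le2$, the gradient of the left side in $\lambda$ has norm at most
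$$\tfrac12|u|\,\big|\nabla\Phi(\mu+\lambda u)-\nabla\Phi(\mu-\lambda u)\big|.$$
If $|u|\le1/6$, the segment joining $\mu\pm\lambda u$ lies in $\{|w|\ge1/2\}$, where the Hessian has norm at most $4$. The last display is then at most $8|u|^2$. If $|u|>1/6$, we use $|\nabla\Phi|\le4$ on $\{|w|\le2\}$ to bound it by $4|u|\le24|u|^2$. Moving from $1$ to $\lambda$ thus raises the left side by at most $24|\lambda-1||u|^2\le(p-1)|u|^2/3$. This proves (3).

Now let $0<|\rho|\le1/288$, the case $\rho=0$ being trivial. Put $p:=1+288|\rho|$ and $\lambda:=1-4\rho$. For $m=1$, write $f(0)=\mu-u$ and $f(1)=\mu+3u$. The two values of $T_\rho f$ are then $\mu\pm\lambda u$. So (3) says that $T_\rho$ is a contraction from complex $L^p$ of the Bernoulli$(1/4)$ measure to complex $L^p$ of the uniform measure. Applying this one coordinate at a time gives the same statement for the product measures, for every $m$.

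Let $w_a$ be the mean of $f_a$ under the Bernoulli$(1/4)$ product measure, so that $\sum_aw_a=1$. By the contraction and Hölder's inequality,
$$\sum_a\mathbb E_S|T_\rho f_a|\le\sum_a\|T_\rho f_a\|_p\le\sum_aw_a^{1/p}\le2^{b(1-1/p)}\le2^{288b|\rho|}.\qquad∎$$

### Appendix B. Proof of Proposition 1

**Matching moments.** Let $\alpha:=8r^2/m$ and $h(\rho):=(1-\rho/2)^m=\mathbb E_S(1-\rho)^{|S|}$. Markov's inequality states that a polynomial $Q$ of degree at most $r$ satisfies $\|Q'\|_\infty\le(2r^2/\alpha)\|Q\|_\infty$ on $[0,\alpha]$.

Suppose such a polynomial were within $1/8$ of $h$ on $[0,\alpha]$. Then $|Q-1/2|\le5/8$, so $Q(0)-Q(2/m)\le5/16$. But also $Q(0)-Q(2/m)\ge1-e^{-1}-1/4>5/16$, a contradiction.

By the Hahn–Banach and Riesz theorems, there is thus a signed measure $\nu$ on $[0,\alpha]$ with $|\nu|([0,\alpha])=1$ such that
$$\int\rho^k\,d\nu=0\quad(0\le k\le r),\qquad\int h\,d\nu\ge\tfrac18.$$
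In particular, $\Delta(S):=\int(1-\rho)^{|S|}d\nu$ satisfies $|\Delta|\le1$ and $\mathbb E_S\Delta\ge1/8$.

**The markets.** For $\sigma\in\{-1,0,1\}$, the measures $|\nu|\pm\sigma\nu$ are probability measures. Let $F_{S,\sigma}:=F[D^H,D^L]$, where
$$D^H=\int D_{S,\rho}\,d(|\nu|+\sigma\nu),\qquad D^L=\int D_{S,\rho}\,d(|\nu|-\sigma\nu).$$
Put $g(M,S):=-\int T_\rho G_M(S)\,d\nu\in[-\frac12,\frac12]$. Lemma 1 gives $\pi(M,F_{S,\sigma})\le\frac14+\sigma\delta\,g(M,S)$, and also
$$\Pi(F_{S,1})\ge\tfrac14+\delta\Delta(S),\qquad\Pi(F_{S,0})=\tfrac14,\qquad\Pi(F_{S,-1})\ge\tfrac14.$$

**The data.** Reveal each consumer's $s$ to the firm, which can only help it. Condition on the design and on these values, whose distribution does not depend on $(S,\sigma)$. Observations are then independent. Each reports which set of a given partition $(f_a)$, with at most $2^b$ sets, contains $z$.

The array $(T_\rho f_a(S))_{a,S}$ is a polynomial in $\rho$. Give such arrays the norm $\mathbb E_S\sum_a|\cdot|$. Since $4\alpha\le1/288$, Lemma 3 bounds this norm on the circle $|\rho|=4\alpha$ by $2^{9216br^2/m}\le2^r$. By Cauchy's formula, the coefficient of $\rho^k$ has norm at most $2^r(4\alpha)^{-k}$. Therefore
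$$\mathbb E_S\sum_a\Big|\int T_\rho f_a(S)\,d\nu\Big|\le2^r\sum_{k>r}4^{-k}\le2^{-r}.$$
The sum over $a$ bounds the total variation distance between the laws of this observation under any two values of $\sigma$.

Let $\tau(S)$ be the largest total variation distance between the laws of the whole data set under two values of $\sigma$. Adding over consumers gives $\mathbb E_S\tau\le n2^{-r}\le1/16$.

**The risk.** As $g$ ranges over an interval of length one, the expected regrets under $F_{S,1}$ and $F_{S,-1}$ sum to at least
$$\delta\Delta(S)-\delta\big[\mathbb E_{S,1}\,g(\hat M,S)-\mathbb E_{S,-1}\,g(\hat M,S)\big]\ge\delta\big(\Delta(S)-\tau(S)\big).$$
The expected estimation errors under $F_{S,1}$ and $F_{S,0}$ sum to at least
$$\delta\max\{\Delta(S),0\}(1-\tau(S))\ge\delta\big(\Delta(S)-\tau(S)\big).$$
In either problem, the average of the sum over $S$ is at least $\delta/16$. Some market therefore has expected loss at least $\delta/32$. ∎

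### Appendix C. Proof of Lemma 4

**Discretization.** Take any menu and discard options priced above one, which nobody buys. Replace each $(x,p)$ by rounding $x$ up and $(1-\varepsilon)p$ down to $X_N$. The new option gives utility between $v(x)-(1-\varepsilon)p$ and that number plus $2/N$.

Suppose $v$ chose $(x,p)$ before and now chooses the image of $(x',p')$. Adding the two revealed-preference inequalities gives $\varepsilon(p-p')\le2/N$, so $p'\ge p-2\varepsilon$. Her new payment is at least $p-4\varepsilon$.

Let $P(x)$ be the lowest price in the new menu of a quantity at least $x$, or $1$ if there is none. This is a grid tariff. Since $v$ is nondecreasing and at most one, her choice remains available and optimal under $P$. Ties favour the firm, so her payment does not fall.

**The two inequalities.** On a cell $[a,a']$, linear interpolation of $v$ has error at most $\frac12(x-a)(a'-x)$. On the cells adjacent to $y$, this is at most $\frac12\varepsilon|x-y|$. A cell at distance $\varepsilon i^2$ from $y$, with $i\ge1$, has length at most $3\varepsilon i$, so the error there is at most $\frac98\varepsilon|x-y|$. For $x\in X_N$ we also have $\gamma\le\frac12\varepsilon|x-y|$. Hence
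$$|v^y(x)-v(x)|\le2\varepsilon|x-y|\qquad(x\in X_N).$$
The score minus the true utility thus lies in $[0,4\varepsilon(x-y)]$ for $x>y$, and in $[4\varepsilon(x-y),0]$ for $x<y$.

It follows that a consumer who buys more than $y$ under $P$ belongs to $E_{P,y}$. Moreover, $v(x)-P(x)+5\varepsilon(x-y)$ is strictly above the score for $x>y$ and strictly below it for $x<y$. So a consumer in $E_{P,y}$ buys more than $y$ at the prices $P(x)-5\varepsilon x$.

Let $x_0$ and $x_1$ be her purchases before and after this discount. Multiplying by $\Delta P(y)$ and summing gives
$$P(x_0)\le\sum_y\Delta P(y)\mathbf 1\{v\in E_{P,y}\}\le P(x_1).$$
Her discounted payment is at least $P(x_1)-5\varepsilon$, and deleting negatively priced options cannot lower it. Taking expectations completes the proof. ∎

### Appendix D. Proof of Proposition 2

By (2) and $\sum_y\Delta P(y)\le1$, it suffices to estimate all the probabilities $F(E_{P,y})$ with expected maximal error $O(\varepsilon)$. We use the following consequence of Hoeffding's inequality: for $H$ averages, each of $n_0$ independent variables in $[0,1]$, the expected maximal deviation from the means is at most $\sqrt{\log(2H)/(2n_0)}$.

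**Part 1.** For each of the $N$ thresholds, ask $N\varepsilon^{-2}$ respondents for their rounded values at all its knots. This takes $O(mL)$ bits and determines membership in $E_{P,y}$ for every $P$. There are at most $N4^N$ events, so the expected maximal error is $O(\varepsilon)$. The number of respondents is $\varepsilon^{-6}$.

**An extrapolation formula.** Fix $P$ and $y$. Assign each grid point to one cell containing it, and ignore cells that receive none. Say that cell $I$ *beats* cell $J$ if its best score is higher, or if the best scores are equal and $I$ lies to the right of $J$. Whether $I$ beats $J$ depends only on the rounded values at their endpoints. If $t_J(v)$ is the number of cells that beat $J$, then
$$\mathbf 1\{v\in E_{P,y}\}=\sum_{J\text{ right of }y}\mathbf 1\{t_J(v)=0\}.\tag{4}$$

Let $\mathsf T_r$ be the Chebyshev polynomial of degree $r$, let $\lambda:=9L^2/r^2$, and write
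$$Q(u):=\frac{\mathsf T_r(e^\lambda u)}{\mathsf T_r(e^\lambda)}=\sum_{k=0}^ra_ku^k.$$
The absolute coefficients of $\mathsf T_r$ sum to at most $3^r$, and $\mathsf T_r(x)\ge x^r$ for $x\ge1$. Thus $\sum_k|a_k|\le3^r$. Since $e^\lambda\ge\cosh\sqrt\lambda$, we also have $\mathsf T_r(e^\lambda)\ge\cosh(3L)\ge\varepsilon^{-3}/2$. So $Q(1)=1$, and $|Q(e^{-\lambda t})|\le2\varepsilon^3$ for all $t\ge1$.

Let $B_k$ contain each cell other than $J$ independently with probability $1-e^{-k\lambda}$. The probability that no cell of $B_k$ beats $J$ is $e^{-k\lambda t_J(v)}$. Also $\mathbb E|B_k|\le9L^2m/r$. Set
$$K:=\lceil18L^2m/r+2r+5L\rceil,$$
which is $O(L^2m/r)$ because $r\le r^*$. Then
$$\mathbb P(|B_k|>K)\le2^{-K}\,\mathbb E\,2^{|B_k|}\le2^{-K}e^{\mathbb E|B_k|}\le3^{-r}\varepsilon^3.$$
With $v\sim F$ independent of $B_k$, define
$$\omega(P,y,J,k):=\mathbb P\big(|B_k|\le K\text{ and no cell of }B_k\text{ beats }J\big).$$
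Combining these bounds with (4),
$$\Big|F(E_{P,y})-\sum_{J\text{ right of }y}\ \sum_{k=0}^ra_k\,\omega(P,y,J,k)\Big|\le3m\varepsilon^3=O(\varepsilon).\tag{5}$$
It remains to estimate all the $\omega$'s with expected maximal error $O(\varepsilon/(m3^r))$.

**Part 2.** Assign $n_0:=Nm^29^r\varepsilon^{-2}$ respondents to each triple $(y,J,k)$, and draw an independent copy of $B_k$ for each respondent. If $|B_k|\le K$, ask for her rounded values at the endpoints of $J$ and of the cells in $B_k$. Otherwise ask nothing.

This design is fixed and uses $O(KL)=O(mL^3/r)$ bits. It reveals the event defining $\omega(P,y,J,k)$ for every $P$ at once. There are $e^{O(N)}$ quadruples $(P,y,J,k)$, so the sample frequencies have the required accuracy. The number of respondents is at most $Nm(r+1)n_0=\exp(O(r+L))$.

**Part 3.** Take $r=r^*$, so that $K=O(L\sqrt m)$. Every knot is a multiple of $1/(2N)$. Consider all menus that offer, besides $(0,0)$, at most $2K+2$ distinct positive quantities of this form, at prices in $\{\gamma,2\gamma,\dots,1+\gamma\}$. There are $\exp(O(KL))$ such menus.

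A consumer buys nothing from such a menu exactly when $v(x)<p_x$ at every positive quantity $x$ offered. The no-purchase probabilities therefore give the joint distribution function of the rounded values at any $2K+2$ or fewer knots. By inclusion–exclusion, the probability of any event determined by those values is a known affine function of no-purchase probabilities, with absolute coefficients summing to $\exp(O(KL))$. Each $\omega$ is a known average, over $B_k$, of probabilities of such events.

Offering each menu to $\exp(CKL)$ consumers thus gives the required accuracy. The total number of consumers is $\exp(O(KL))=\exp(O(L^2\sqrt m))$. ∎

### Appendix E. Proof of Theorem 3

Let $k:=\lceil\sqrt{\log_2(4n)}\rceil\ge2$. Suppose that $m\ge bk4^k$ and that every observation has depth $b$, given the past. We show that the risk is at least $\delta2^{-k-3}$, even when each consumer's $s$ is revealed.

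Write $\chi_S(z):=(-1)^{\sum_{j\in S}z_j}$ and $\hat f(S):=\mathbb E[f\chi_S]$ under the uniform distribution. Let $F_0$ be the market in which $D^H$ and $D^L$ are both uniform. For $|S|=k$, let $F_S$ be the market in which $D^H$ is uniform and $D^L$ has density $1-\chi_S$. By Lemma 1,
$$\Pi(F_0)=\tfrac14,\qquad\Pi(F_S)\ge\tfrac14+\delta2^{-k-1},\qquad\pi(M,F_S)\le\tfrac14+\tfrac\delta2|\hat G_M(S)|.\tag{6}$$
From now on, $S$ is uniform among sets of size $k$.

**One observation.** Fix the past, the firm's randomization and $s$. The next observation is given by a partition $(f_a)$ into at most $2^b$ sets, with uniform measures $w_a$. Its laws under $F_S$ and $F_0$ are at total variation distance at most $\frac12\sum_a|\hat f_a(S)|$.

The Bonami–Beckner inequality states that $\sum_R\theta^{|R|}\hat f(R)^2\le\|f\|_{1+\theta}^2$ for real $f$ and $\theta\in[0,1]$ (O'Donnell 2014, ch. 9). Taking $\theta=1/b$ and using the Cauchy–Schwarz and Hölder inequalities,
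$$\mathbb E_S\,\tfrac12\sum_a|\hat f_a(S)|\le\tfrac12\binom mk^{-1/2}b^{k/2}\sum_aw_a^{b/(b+1)}\le\Big(\frac{bk}m\Big)^{k/2}\le2^{-k^2}.$$

**All observations.** Let $\tau(S)$ be the total variation distance between the laws of the entire history under $F_S$ and $F_0$. Couple the two histories step by step until they first differ. This bounds $\tau(S)$ by the sum of the $n$ one-step distances, each averaged over the past under $F_0$. That law does not depend on $S$, so $\mathbb E_S\tau\le n2^{-k^2}\le1/4$.

**The risk.** Some $S$ has $\tau(S)\le1/4$. By (6), the expected estimation error under $F_0$ or under this $F_S$ is at least $\frac38\delta2^{-k-1}\ge\delta2^{-k-3}$.

For regret, Parseval's identity shows that any menu $M$ satisfies $|\hat G_M(S)|\ge2^{-k-1}$ for at most $4^{k+1}$ sets $S$. This is at most a quarter of the sets of size $k$, since $\binom mk\ge4^{k^2}\ge4^{k+2}$. Hence
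$$\mathbb E_S\,\mathbb P_{F_S}\big(|\hat G_{\hat M}(S)|\ge2^{-k-1}\big)\le\tfrac14+\mathbb E_S\tau\le\tfrac12.$$
Outside this event, (6) gives regret at least $\delta2^{-k-2}$. So the risk is again at least $\delta2^{-k-3}=a_02^{-k-3}/m^2$.

For part 1, take $m=bk4^k$. For part 2, let $Z:=qk4^k\ge32$ and $m:=\lceil8Z\log_2Z\rceil$. By Lemma 2, the depth satisfies $b\le4q\log_2Z$, so $m\ge bk4^k$. Substituting $k=O(\sqrt{\log n})$ gives both bounds. ∎

### Appendix F. Proof of Proposition 3

**Lower bounds.** Use the valuations $c+v_{z,s}/2\in\mathcal V$. Such a consumer treats $(x,p)$ as $v_{z,s}$ would treat $(x,2(p-c(x)))$, and the firm earns half of the latter price. The proofs of Lemmas 1 and 2 allow negative prices, and the menus $M_S$ correspond to feasible menus. All lower bounds therefore carry over, with a factor $1/2$.

For the upper bound, let $\varepsilon\le1/4$ be a power of $1/4$, $N:=\varepsilon^{-2}$ and $h:=\sqrt\varepsilon$. Each net valuation $v-c$ has derivative in $[-1,1]$, with Lipschitz constant at most $2$.

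**Step 1: Discretization.** Deleting options with negative margins cannot lower profit. Now apply the rounding of Appendix C to quantities and margins. The utility errors lie in $[-1/N,2/N]$, so each consumer's margin falls by at most $5\varepsilon$. Finally, delete options that maximize utility for no $v\in\mathcal V$.

We are left with a finite family of menus that contains a $5\varepsilon$-optimal one for every $F$. Fix one of them. It has distinct quantities $x_j\in X_N$, prices $p_j$ and margins $\mu_j\in[0,1]$.

**Step 2: Few monotone pieces.** Let option $j$ be optimal for $v_j\in\mathcal V$, and put $g_j:=(v_j-c)'(x_j)$. If $\ell:=x_k-x_j>0$, optimality and Taylor's inequality give
$$(g_j-\ell)\ell\le\mu_k-\mu_j\le(g_k+\ell)\ell.\tag{7}$$
So $\zeta_j:=g_j+3x_j\in[-1,4]$ satisfies $\zeta_k-\zeta_j\ge\ell$. Split the options into $O(1/h)$ consecutive groups, within each of which $\zeta$ varies by at most $h$. Within a group, $x$ varies by at most $h$ and $g$ by at most $2h$.

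If some $|g_j|\ge3h$, then (7) shows that $\mu$ is monotone on the group, and we set $\tilde\mu:=\mu$ there. Otherwise $\mu$ varies by at most $4\varepsilon$ on the group, and we let $\tilde\mu$ be its minimum there. Thus $\tilde\mu$ is nonnegative and monotone on every group, and $\mu-4\varepsilon\le\tilde\mu\le\mu$.

**Step 3: The discount.** Cells are now the half-open dyadic intervals in $[0,1)$ with lengths between $1/N$ and $h$. The singleton $\{1\}$ counts as one more cell of length $1/N$. Cells containing no option are ignored.

For each cell of length $\ell$, place mass $h\ell^2$ at the smallest value of $\tilde\mu$ in the cell, and the same mass at the largest. The total mass is at most $5\varepsilon$. Let $d(t)$ be the mass below $t$ plus half the mass at $t$, and let $d_j:=d(\tilde\mu_j)$.

Fix $t\in(0,1)$ that is not a value of $\tilde\mu$. The finest cells contain one option each. So $d_j-d(t)$ has the sign of $\tilde\mu_j-t$, and its absolute value is at least $\gamma:=h/N^2$. We now round valuations to multiples of this $\gamma$.

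Call a cell of length $\ell$ *good* if its values of $\tilde\mu$ all lie on one side of $t$, and $|d_j-d(t)|\ge\ell^2$ for all its options. There are $O(1/h)$ bad cells of each length:

- By Step 2, $\tilde\mu$ crosses $t$ only $O(1/h)$ times. This bounds the number of cells with values on both sides.
- Suppose $k$ bad cells lie above $t$, and let $u$ be the largest of their minimal values. Then $kh\ell^2/2\le d(u)-d(t)<\ell^2$, so $k<2/h$. Cells below $t$ are treated symmetrically.

Start from $\{1\}$ and the cells of length $h$. Halve bad cells until each piece is good or has length $1/N$. This partitions the options into $m=O(L/h)$ cells, each lying on one side of $t$.

Let $v^t$ interpolate the rounded values of $v$ at the endpoints of these cells. Its error is at most $\ell^2/8+\gamma\le\ell^2$ on a good cell, and at most $\gamma$ at the single grid point of a finest cell. Hence
$$|v^t(x_j)-v(x_j)|\le|d_j-d(t)|\qquad\text{for every option }j.\tag{8}$$

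**Step 4: Estimation.** Give option $j$ the score $v^t(x_j)-p_j+d_j-d(t)$. Let $E_t$ be the event that the highest score is attained at an option with $\tilde\mu_j>t$. By (8), the score minus the true utility lies between $0$ and $2(d_j-d(t))$.

As in Appendix C, a consumer whose original choice has $\tilde\mu>t$ belongs to $E_t$. A consumer in $E_t$ chooses an option with $\tilde\mu>t$ at the discounted prices $p_j-3(d_j-d(0))$. These prices leave the outside option unchanged and lower the others by at most $15\varepsilon$. Let $M^-$ be the discounted menu with negative-margin options deleted. Integrating over $t$ gives
$$\pi(M,F)-4\varepsilon\le\int_0^1F(E_t)\,dt\le\pi(M^-,F)+15\varepsilon.$$
This replaces Lemma 4, and (2) follows with different constants.

Break ties between cells by a fixed order that favours those above $t$. Then (4) and (5) hold for $E_t$, with the sums taken over cells above $t$ and with $m=O(\varepsilon^{-1/2}L)$. The experiment in part 3 of Appendix D estimates the probabilities of *all* events determined by $2K+2$ rounded values, so it does not matter that the cells depend on the menu. It attains risk $O(\varepsilon)$ with
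$$\log n=O(L^2\sqrt m)=O(\varepsilon^{-1/4}L^{5/2}).$$
Solving for $\varepsilon$ gives the stated upper bound. ∎
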